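# Kronecker Sketches of Any Order Attain the Gaussian Error Bound with Constant Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Tucker algorithms of Minster, Li, and Ballard sketch each unfolding of a $d$-way tensor with a Kronecker product of $d-1$ thin random matrices. The widths of these matrices multiply to the target rank $r$ plus a small oversampling parameter $p$. In experiments the sketches are as accurate as dense Gaussian ones, but the existing guarantees require every factor to have at least $r$ columns. We prove that, under a deterministic coherence condition, Gaussian Kronecker sketches satisfy the classical error bound with factor $1+r/(p-1)$, up to $1+o(1)$. This holds for every order $d$, for balanced as well as unbalanced widths, and for every $2\le p\le r$. The main tool is an isotropy estimate for the small singular vectors of a strongly correlated Gaussian matrix.

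## 1. Introduction

A Tucker decomposition compresses a multiway array by finding one low-dimensional subspace for each mode. Randomized algorithms find these subspaces by multiplying each unfolding by a random matrix with $\ell=r+p$ columns. For an $n\times\dots\times n$ tensor and a dense Gaussian matrix, this product costs $2\ell n^d$ operations. Minster, Li, and Ballard [15] instead use a Kronecker product of $d-1$ matrices with about $\ell^{1/(d-1)}$ columns each. These widths are called *subranks*. The leading cost falls to $2\ell^{1/(d-1)}n^d$, and their experiments with $p=5$ show essentially no loss of accuracy.

Their analysis does not reach this regime. It requires every subrank to exceed $r^2$, and its error factor grows with $n^{d-1}$. They describe the bound as pessimistic and leave its improvement open. As we review in §2, the benchmark is the factor $1+r/(p-1)$ of Halko, Martinsson, and Tropp [11] for dense Gaussian matrices. The work surveyed in §3 does not give such a factor for Kronecker sketches.

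We establish this factor in §4. The only assumption on the data is a bound on the *coherence* of the dominant singular subspace. Some such assumption is necessary, and it holds for orthogonally decomposable tensors and for tensors with a random core. The singular values, the trailing singular vectors, and the mode sizes are arbitrary. The underlying estimate is two-sided: the random quantity that governs the classical bound has asymptotically the same mean for Kronecker and dense Gaussian sketches.

The difficulty is that, for constant $p$, this quantity is dominated by the smallest singular values of a nearly square matrix. In general its rows are dependent, its columns are dependent, and it contains far fewer random variables than entries. Appendix A shows that its covariance is close to the identity in a weak sense. Appendix B shows that this closeness persists on ever smaller spectral windows around zero. Appendix C deduces the exact constant.

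## 2. Background

### 2.1. Tensor notation and operations

We write $X_{(j)}$ for the mode-$j$ unfolding of a tensor $\mathcal X$, and $\times_j$ for multiplication by a matrix in mode $j$. A *flattening* of a tensor is the matrix obtained by declaring some indices to be row indices and the rest to be column indices. We call these two groups the *sides*.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The norm of the Schatten class $S_t$ is $\|\cdot\|_t$.

### 2.2. Randomized range finder

Given $X$ and a test matrix $\Omega$, the range finder computes a thin QR factorization of $X\Omega$, with orthonormal factor $\hat U$. Let $V$ have $r$ orthonormal columns, and put $X_\perp=X-XVV^\top$ and $\Omega_1=V^\top\Omega$. If $\Omega_1$ has rank $r$, then $X-X\Omega\Omega_1^\dagger V^\top=X_\perp-X_\perp\Omega\Omega_1^\dagger V^\top$. As in [11, Theorem 9.1], it follows that

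$$
\|X-\hat U\hat U^\top X\|_F^2\le\|X_\perp\|_F^2+\|X_\perp\Omega\Omega_1^\dagger\|_F^2. \tag{2.1}
$$

For a dense Gaussian $\Omega$ with $r+p$ columns and $p\ge2$, the last term has mean exactly $\frac r{p-1}\|X_\perp\|_F^2$.

### 2.3. Randomized Tucker decomposition

The algorithm rHKron of [15] applies the range finder to each $X_{(j)}$ with a Kronecker test matrix, obtaining $\hat U_j$. The variant rHKron-re shares the Kronecker factors among the modes. Both form $\hat{\mathcal T}=\mathcal X\times_1\hat U_1\hat U_1^\top\cdots\times_d\hat U_d\hat U_d^\top$. They then truncate its core by the sequentially truncated HOSVD [22], obtaining $\mathcal T$ of rank $(r_1,\dots,r_d)$. With $e_j^2=\sum_{i>r_j}\sigma_i^2(X_{(j)})$, we have from [22] and [15, §5]

$$
\|\mathcal X-\hat{\mathcal T}\|_F^2\le\sum_j\|X_{(j)}-\hat U_j\hat U_j^\top X_{(j)}\|_F^2,\qquad \|\hat{\mathcal T}-\mathcal T\|_F^2\le\sum_je_j^2. \tag{2.2}
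$$

### 2.4. Analytic tools

**Noncommutative Khintchine inequality** [17, §9.8]. For independent standard normal $g_a$ and an integer $m\ge1$,

$$
\Big(\mathbb E\Big\|\sum_ag_aM_a\Big\|_{2m}^{2m}\Big)^{1/2m}\le C_m\max\big\{\|[M_1\ M_2\ \cdots]\|_{2m},\ \|[M_1^\top\ M_2^\top\ \cdots]\|_{2m}\big\}.
$$

**Interpolation** [19]. If a linear map has norms $a_0$ on $S_{t_0}$ and $a_1$ on $S_{t_1}$, then it has norm at most $Ca_0^{1-\vartheta}a_1^\vartheta$ on $S_t$, where $1/t=(1-\vartheta)/t_0+\vartheta/t_1$.

For random matrices $X_1,X_2$, the Cauchy–Schwarz inequality bounds the norms of the map $Y\mapsto\mathbb EX_1YX_2$ on $S_\infty$ and $S_1$ by

$$
\|\mathbb EX_1X_1^\top\|^{1/2}\|\mathbb EX_2^\top X_2\|^{1/2}\quad\text{and}\quad\|\mathbb EX_1^\top X_1\|^{1/2}\|\mathbb EX_2X_2^\top\|^{1/2}. \tag{2.3}
$$

Its norm on every $S_t$ is therefore at most $Cv(X_1)v(X_2)$, where $v(X)^2=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}$.

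**Gaussian integration by parts.** Let $Z$ be a centered Gaussian matrix and $H$ an independent copy. Let $\Gamma[H]$ be linear in $H$, with coefficients that are smooth functions of $Z$ with polynomially bounded derivatives. Writing $\partial$ for the derivative with respect to $Z$ in the direction $H$, we have

$$
\mathbb E\,\Gamma[Z]=\mathbb E\,\partial\Gamma[H]. \tag{2.4}
$$

## 3. Related Work

Three lines of work are relevant: randomized Tucker algorithms, error analysis of structured sketches, and random matrix theory.

**Randomized Algorithms.** Tucker algorithms with dense Gaussian sketches are analyzed in [16]. Kronecker sketches are used in [7, 15], in one-pass algorithms [12], and for summing Tucker tensors [20], where the subranks are chosen heuristically.

**Error Analysis.** The guarantees for Kronecker sketches in [12, 15] hold for all inputs, and so need each subrank to be at least $r$ (see Remark 4.2). Khatri–Rao sketches have independent columns and are better understood [3, 6, 18]. For fixed order, $O(r)$ columns give a constant error factor [6]. They use a new vector in every mode for every column, however, so their standard application to a dense tensor costs about $2\ell n^d$.

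**Random Matrices.** Tao and Vu [21] proved universality of the smallest singular values for matrices with independent entries. Lower bounds for matrices of random tensors appear in [4, 23]. The inequalities of [1, 2] allow general Gaussian correlations, but do not resolve the spectrum at the scale needed here. The local laws of [9, 14] concern matrices with independent columns.

Our proof borrows several ideas from this literature:

- Appendix A iterates the Khintchine inequality as in [2, 10].
- Recursive moment bounds by integration by parts follow [13].
- The comparison of two spectral scales is a static analogue of the eigenvector moment flow [5] and of the method of characteristics [24].
- Mixing of the covariance is used to obtain delocalization in [8].

The new ingredient is a closed system of inequalities for flattenings of the covariance tensor.

## 4. Error Analysis

We first treat the range finder and then apply the result mode by mode.

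### 4.1. Matrix Bound

**Random Matrix.** Let $\Phi_h\in\mathbb R^{n_h\times s_h}$, $h=1,\dots,q$, be independent matrices with independent standard normal entries. Put

$$
\Omega=\Phi_1\otimes\dots\otimes\Phi_q,\qquad \ell=s_1\cdots s_q=r+p.
$$

**Notation.** Regard $V\in\mathbb R^{n_1\cdots n_q\times r}$, with orthonormal columns, as a tensor with $q$ mode indices and one column index. For nonempty $S\subseteq\{1,\dots,q\}$, let $V_{(S)}$ be the flattening whose row indices are the modes in $S$. The *coherence* of $V$ is

$$
\mu(V)=\max_{S\ne\emptyset}\|V_{(S)}\|^2\in[1,r].
$$

It depends only on the range of $V$. We prove the following key estimate in Appendices A–C.

**Lemma 4.1.** *For every $q\ge1$ and $\delta,A>0$ there is $\ell_0$ with the following property. Suppose that*

$$
\ell\ge\ell_0,\qquad 2\le p\le r,\qquad \min_hs_h\ge\mu(V)^2\,\ell^{\delta}. \tag{4.1}
$$

*Then there is an event $\mathcal G$, determined by $\Omega_1=V^\top\Omega$ and of probability at least $1-\ell^{-A}$, on which $\Omega_1$ has rank $r$. For every unit vector $b$ with $V^\top b=0$, both*

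$$
\mathbb E\big[\|b^\top\Omega\Omega_1^\dagger\|^2\,1_{\mathcal G}\big]\qquad\text{and}\qquad\mathbb E\big[\|\Omega_1^\dagger\|_F^2\,1_{\mathcal G}\big]
$$

*equal $r/(p-1)$ with relative error at most $1/\log\ell$.*

**Remark 4.2.** A condition relating coherence to subranks is necessary. Suppose the range of $V$ contains $e_i\otimes e_1\otimes\dots\otimes e_1$ for $i=1,\dots,s_1+1$, where the $e_i$ are coordinate vectors. This is compatible with $\mu(V)=s_1+1$. The corresponding rows of $\Omega$ are linearly dependent, so the range finder fails to reproduce the rank-$r$ matrix $X=V^\top$, however large the other subranks are.

**Remark 4.3.** Let $d\ge3$, and let $V$ span the row space of an unfolding.

- An orthogonally decomposable tensor has $\mu=1$, as does the span of any subset of its terms.
- A CP tensor whose factor matrices have unit columns and condition numbers at most $K$ has $\mu\le K^2$, by Schur's bounds for Hadamard products.
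- A tensor with a Gaussian $r\times\dots\times r$ core and orthonormal factors has $\mu=O(1)$ with high probability, by the usual singular value bounds for Gaussian matrices.

**Theorem 4.4.** *Under (4.1), for every matrix $X$ with $n_1\cdots n_q$ columns, the range finder with test matrix $\Omega$ satisfies*

$$
\mathbb E\big[\|X-\hat U\hat U^\to X\|_F^2\,1_{\mathcal G}\big]\le\Big(1+\Big(1+\frac1{\log\ell}\Big)\frac r{p-1}\Big)\|X-XVV^\top\|_F^2,
$$

*where $\hat U^\to=\hat U^\top$. If $V$ holds the leading $r$ right singular vectors of $X$, the last norm squared is $\sum_{i>r}\sigma_i^2(X)$.*

*Proof.* Every row of $X_\perp$ is orthogonal to the columns of $V$. Apply Lemma 4.1 to each row, sum the results, and use (2.1). ∎

Since the error never exceeds $\|X\|_F$, the indicator can be removed by adding $\ell^{-A}\|X\|_F^2$ to the bound.

### 4.2. Tensor Bound

**Theorem 4.5.** *Run rHKron or rHKron-re on a $d$-way tensor $\mathcal X$, with Gaussian factors and $\ell_j=r_j+p_j$ columns in the mode-$j$ sketch. Suppose that (4.1) holds in each mode, with $q=d-1$, for the leading $r_j$ right singular vectors of $X_{(j)}$. Then there is an event $\mathcal G$ of probability at least $1-\sum_j\ell_j^{-A}$ such that*

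$$
\mathbb E\big[\|\mathcal X-\hat{\mathcal T}\|_F^2\,1_{\mathcal G}\big]\le\sum_{j=1}^d\Big(1+\Big(1+\frac1{\log\ell_j}\Big)\frac{r_j}{p_j-1}\Big)e_j^2 .
$$

*The same bound, increased by $\sum_je_j^2$, holds for the truncated approximation $\mathcal T$.*

*Proof.* Intersect the $d$ events of Theorem 4.4 and sum using (2.2). No independence between modes is needed, so factors may be reused. The tensor $\hat{\mathcal T}$ is the orthogonal projection of $\mathcal X$ onto a subspace containing $\mathcal T$. Hence $\|\mathcal X-\mathcal T\|_F^2=\|\mathcal X-\hat{\mathcal T}\|_F^2+\|\hat{\mathcal T}-\mathcal T\|_F^2$, which gives the second claim. ∎

### 4.3. Comparison with Previous Work

The table compares guarantees for one unfolding of an $n\times\dots\times n$ tensor, with $d$ fixed.

| Sketch | Columns | Squared error factor | Leading cost | Inputs |
|---|---|---|---|---|
| Dense Gaussian [11] | $r+p$ | $1+\frac r{p-1}$ | $2\ell n^d$ | all |
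| Khatri–Rao [6] | $O(r)$ | $O(1)$ | $2\ell n^d$ | all |
| Kronecker Hadamard [15] | $\ge r^{2(d-1)}$ | $1+O(n^{d-1}/\ell)$ | $\ge2r^2n^d$ | all |
| Theorem 4.4 | $r+p$ | $1+\frac{(1+o(1))r}{p-1}$ | $2(\min_hs_h)n^d$ | satisfying (4.1) |

The subranks need not be balanced. For bounded coherence, applying the thinnest factor first gives the Gaussian bound at leading cost $O(\ell^\delta n^d)$, for any fixed $\delta>0$.

## 5. Conclusions and Future Work

For incoherent singular subspaces, Kronecker structure costs nothing asymptotically in the classical range finder bound, even with two columns of oversampling. This accounts, at large rank, for the accuracy reported in [15].

The result has three limitations:

- The threshold $\ell_0$ from our proof is far larger than the ranks used in practice.
- There is a gap between the sufficient condition $s_h\ge\mu^2\ell^\delta$ and the obstruction at $s_h<\mu$.
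- For the sequentially truncated algorithm of [15], Theorem 4.4 applies at each step only if the partially truncated core is itself incoherent.

## Appendix A. Covariance of the Sketch

Let $Z^+$ be a centered Gaussian $(r+1)\times\ell$ matrix with first row $y^\top$ and remaining rows $Z$. Let $H$ be an independent copy of $Z^+$, and let $G$ have the same shape and independent standard normal entries.

We work on $\mathbb R^{r+1}\oplus\mathbb R^\ell$ and pad smaller matrices with zeros. Thus $\hat H=H+H^\top$ is the symmetric dilation of $H$, and $I_r,I_\ell$ are the projectors onto the row and column coordinates of $Z$. Define

$$
\mathcal E_{abcd}=\mathbb E\hat H_{ab}\hat H_{cd}-\mathbb E\hat G_{ab}\hat G_{cd},\qquad \mathcal D(Y)=\mathbb E\hat HY\hat H-\mathbb E\hat GY\hat G,
$$

so that $\mathcal D(Y)_{ad}=\sum_{b,c}\mathcal E_{abcd}Y_{bc}$.

**Definition A.1.** $Z^+$ is *$\gamma$-regular* if $\mathcal D(I_r)$, $\mathcal D(I_\ell)$, and all flattenings of $\mathcal E$ with two nonempty sides have spectral norm at most $\ell^{1-\gamma}$.

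An event is *very likely* if, for every $A$, it fails with probability at most $\ell^{-A}$ once $\ell$ is large. A quantity with the same decay is *negligible*. All thresholds depend only on $q,\delta,A$.

**Lemma A.2.** *Assume (4.1). It is very likely that, conditionally on $\Phi_2,\dots,\Phi_q$, the matrix $Z^+=[b\ V]^\top\Omega$ is $\delta/3$-regular.*

*Proof.* Put $\mu=\mu(V)$ and $s=\min_hs_h$. The tensor $V^+=[b\ V]$ has coherence at most $2\mu$.

Index the columns of $\Omega$ by $c=(c_1,\dots,c_q)$. Each flattening of $\mathcal E$ is a sum of four flattenings of $\mathbb EH_{ic}H_{i'c'}-\delta_{ii'}\delta_{cc'}$. Split each $\Phi_h\otimes\Phi_h$, $h\ge2$, into its mean and its centered part. This gives one term for each nonempty set $S\subseteq\{2,\dots,q\}$ of centered modes.

For independent copies $g,g'$ of a Gaussian vector, $g\otimes g-g'\otimes g'$ has the law of $g\otimes g'+g'\otimes g$. By Jensen's inequality, it therefore suffices to bound the moments of the decoupled terms

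$$
\prod_{h\notin S}\delta_{c_hc_h'}\sum_{j,j'}\mathcal R_{iji'j'}\prod_{h\in S}\Phi_h(j_h,c_h)\Phi_h'(j_h',c_h'),\qquad \mathcal R_{iji'j'}=\sum_xV^+_{xji}V^+_{xj'i'} .
$$

Here $x$ collects the modes outside $S$, which include mode 1. Write $s_S=\prod_{h\in S}s_h$, so that $s\le s_S\le\ell/s$.

Apply the Khintchine inequality to each Gaussian factor in turn. This leaves flattenings of $\mathcal R$ in which each $j_h$ and $j_h'$ may lie on either side. They carry the following factors:

- $\sqrt{s_h}$ when $j_h$ lies on the side of $c_h$, and likewise for $j'_h$ and $c'_h$;
- $\sqrt{\ell/s_S}$ when $c$ and $c'$ lie on the same side.

A flattening of $\mathcal R$ has norm at most the product of the norms of flattenings of the two copies of $V^+$, where $x$ is placed on opposite sides in the two copies. A copy contributes at most $\sqrt{2\mu}$ if some mode lies opposite its column index, and at most $\sqrt\ell$ in any case.

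We can place $x$ so that both copies contribute $\sqrt{2\mu}$, unless $i,i',j,j'$ all lie on one side. This gives the bound $2\mu\sqrt{\ell s_S}$. In the exceptional case $\mathcal R$ contributes $\sqrt{2\mu\ell}$, and at least one of $c,c'$ lies on the other side. The remaining factor is then $\sqrt{s_S}$ or $\sqrt{\ell/s_S}$. Every case gives at most $2\mu\ell/\sqrt s$.

For $\mathcal D(I_\ell)$ we sum over $c=c'$, with $i,i'$ on opposite sides. Each mode in $S$ contributes at most $\sqrt{s_h}$ and each other mode contributes $s_h$. The bound is $2\mu\ell/\sqrt{s_S}$.

For $\mathcal D(I_r)$ we sum over $i=i'$ in $V$, which replaces $\mathcal R$ by $V_{(S)}V_{(S)}^\top$. Now $c$ is a row index and $c'$ a column index. If some $j_h$ is a row index and some $j'_{h'}$ is a column index, the product rule with $(i,x)$ as contracted index gives $\mu s_S$. Otherwise the Frobenius norm gives $\sqrt{\mu r}\sqrt{s_S}$.

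All these matrices have spectral norm at most $2\ell^{1-\delta/2}$ and Frobenius norm at most $\ell^2$. Their $S_{2m}$ norms are thus at most $2\ell^{1-\delta/2+2/m}$. Markov's inequality with large $m$ completes the proof. ∎

From now on $Z^+$ is any $\gamma$-regular matrix, with $0<\gamma\le1/3$ and $2\le p\le r$. By Gaussian concentration, the event $\|Z^+\|>\ell^2$ contributes negligibly to all expectations below.

## Appendix B. Isotropy of Small Singular Vectors

For $\lambda>0$ define

$$
R=(ZZ^\top+\lambda I)^{-1},\quad \Theta=\lambda R,\quad \Pi=\lambda(Z^\top Z+\lambda I)^{-1},\quad W=Z^\top R,
$$

$$
\tau=\operatorname{tr}R,\quad T=\operatorname{tr}\Theta,\quad k=\operatorname{tr}\Pi=T+p,\quad P=\Theta+\Pi,\quad \rho=\Theta/T+\Pi/k .
$$

The matrix $P$ is a smooth projector onto the singular values below $\sqrt\lambda$. A subscript specifies $\lambda$, and a tilde denotes the value at $2\lambda$. Differentiation gives

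$$
\partial\Pi=-WH\Pi-\Pi H^\top W^\top,\quad \partial\Theta=-\Theta HW-W^\top H^\top\Theta,\quad \partial W=\Pi H^\top R-WHW, \tag{B.1}
$$

and $\partial T=\partial k=-2\operatorname{tr}(W\Theta H)$.

Let $\mathcal E^{\lambda,\lambda'}=\mathcal E\times_2\rho_\lambda^{1/2}\times_3\rho_{\lambda'}^{1/2}$. We call a flattening *admissible* if indices 1 and 4 lie on opposite sides. These are $(12|34)$, $(13|24)$, $(1|234)$, and $(123|4)$. Put

$$
\kappa=\ell^{\gamma/20},\qquad \lambda_*=\frac{(p+\kappa)^2}{\ell\log^{24}\ell},\qquad \bar k=\min\{\sqrt{\lambda\ell},\ell\}.
$$

The letter $L$ denotes a fixed power of $\log\ell$, and $J$ denotes a $Z$-dependent matrix of norm at most $L$. Both may change at each occurrence.

**Proposition B.1.** *It is very likely that the following hold for all $\lambda,\lambda'\in[\lambda_*,\ell^{10}]$:*

1. *$\bar k/L\le T\le2\bar k$ and $k\le L\bar k$.*
2. *$\|\mathcal D(\Pi)\|\le\kappa^{-9}k$, $\ \|\mathcal D(R)\|\le\kappa^{-9}\tau$, and $\|\mathcal D(W)\|\le\kappa^{-9}\sqrt{k\tau}$.*
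3. *Every admissible flattening of $\mathcal E^{\lambda,\lambda'}$ has norm at most $\kappa^{-9}$.*

*Proof.* We define a family of Schatten moments and show that they barely grow when $\lambda$ is halved.

**Step 1: controlled quantities.** Fix a large integer $m$ and a power of two $\zeta\in[\frac12\ell^{-2/m},\ell^{-2/m}]$, with $m$ so large that $\zeta^{-1}\le\kappa^{1/100}$.

Fix $\lambda_0\in[\lambda_*,\ell^{10}]$. The *scales* are $2^i\lambda_0$ for $0\le i\le\lceil12\log_2\ell\rceil$, so the top scale is at least $\ell^{10}$. When $\|Z\|\le\ell^2$, any larger parameter gives matrices $P,\rho$ within a factor 2 of those at the top scale, and we bound them in that way.

At each scale define

$$
\omega=\frac{\sqrt\lambda}k(\hat W_\lambda-\hat W_{2\lambda}),\qquad Q=P_{\lambda/\zeta}+\zeta I,\qquad x=\frac{T(k+\lambda)}{\lambda r}-1 .
$$

The *controlled matrices* are the admissible flattenings of $\mathcal E^{\lambda',\lambda''}$ for all pairs of scales, together with $Q^{1/2}\mathcal D(\rho)Q^{1/2}$ and $Q^{1/2}\mathcal D(\omega)Q^{1/2}$ at each scale. For a scale $\lambda$, put

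$$
\Upsilon_\lambda=\sum_M\|\kappa^{10}M\|_{2m}^{2m}+\sum_{\lambda'\ge\lambda}(\kappa^{1/4}x_{\lambda'})^{2m},\qquad\chi=\chi_\lambda=(1+\Upsilon_\lambda)^{-\nu},
$$

where $M$ ranges over the controlled matrices whose scales are at least $\lambda$. There are at most $L$ summands.

Let $a_\lambda$ be the largest value of $\mathbb E\chi_\lambda F$ over these summands $F$. We will show that, for some $c=c(m)>0$,

$$
a_\lambda\le a_{2\lambda}+\ell^{-c}a_\lambda+\kappa^{-m/3}. \tag{B.2}
$$

Since $\chi_\lambda\le\chi_{2\lambda}$, only summands involving the scale $\lambda$ need attention.

Every integrand below is at most $\chi\,(\ell+\|Z\|)^{Cm}$, with $C$ absolute. Taking $\nu$ large in terms of $\gamma$, we may therefore restrict all error terms, at a cost of $\ell^{-m}$, to the *good event*

$$
\Upsilon_\lambda\le\kappa^{m/4},\qquad \|Z\|\le\ell^2 .
$$

On it $|x|\le\kappa^{-1/8}$ and $\mathcal M:=\max\{\ell^{-1},\max_M\|M\|_{2m}\}\le\kappa^{-9}$. We call a term *harmless* if it is at most $\ell^{-c}\mathcal M^{2m}$ on the good event, for some $c(m)>0$.

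**Step 2: bounds on the good event.** All scales here are at least $\lambda$, and all moments are over $H$ with $Z$ fixed.

The bound on $x$ gives assertion 1, and $\bar k\ge\kappa/L$. Also $\|\mathbb E\hat H\rho\hat H\|\le1+\mathcal M/\zeta\le2$.

Let $B=\bar k^{-1/2}P^{1/2}\hat HP^{1/2}$, and let $B^0$ be its analogue with $G$ in place of $H$. The last bound and the flattening $(12|34)$ give

$$
v(B)\le L,\qquad\operatorname{Var}\operatorname{tr}(BY)\le L\kappa^{-1}\|Y\|_F^2. \tag{B.3}
$$

The same bounds hold for $B^0$.

For two scales, let $\Delta(Y)=\mathbb EB_{\lambda'}YB_{\lambda''}-\mathbb EB^0_{\lambda'}YB^0_{\lambda''}$. The tensor $\mathcal E$ is symmetric in its last two indices and $\|P\|\le1$. So the flattening $(13|24)$ bounds the norm of $\Delta$ on $S_2$ by $L\mathcal M$. By (2.3), $\mathrm{id}\otimes\Delta$ has norm at most $L$ on $S_1$ and $S_\infty$. Interpolating,

$$
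\|\mathrm{id}\otimes\Delta\|_{S_t\to S_t}\le L\kappa^{-9/m}\qquad(2\le t\le2m). \tag{B.4}
$$

Group each singular value $\sigma$ of $Z$ with the first scale $\lambda'\ge\lambda$ for which $\sigma^2\le\lambda'$. This gives

$$
W_\lambda=\sum_{\lambda'\ge\lambda}\lambda'^{-1/2}P_{\lambda'}^{1/2}J_{\lambda'}P_{\lambda'}^{1/2},\qquad\|J_{\lambda'}\|\le3,\quad\operatorname{rank}J_{\lambda'}\le2T_{\lambda'}. \tag{B.5}
$$

An *increment* is a sum of at most $L$ terms of the form $\rho_{\lambda'}^{1/2}JB_{\lambda''}J\rho_{\lambda'''}^{1/2}$. Put $\xi=(\bar k_\lambda/\lambda)^{1/2}$. The matrix $P$ increases with the scale, while $\bar k/\sqrt\lambda$ and $\bar k/\lambda$ do not. Inserting (B.5) in (B.1) therefore shows that, at every scale,

$$
\partial P/\bar k\ \text{ and }\ \sqrt\lambda\,\partial W/\bar k\ \text{ are $\xi$ times increments.} \tag{B.6}
$$

For example, $WH\Pi/\bar k=\sum_{\lambda'}\bar k_{\lambda'}(\lambda'\bar k)^{-1/2}\rho_{\lambda'}^{1/2}JB_{\lambda'}J\rho^{1/2}$, and each coefficient is at most $\xi$. In the same way $\partial Q$ is $\xi$ times a sum of at most $L$ terms $JBJ$. By (B.3), $\partial T/T$ has standard deviation at most $L\xi/\kappa$.

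The flattening $(1|234)$ gives

$$
\|\mathcal D(\rho_{\lambda'}^{1/2}Y\rho_{\lambda''}^{1/2})\|\le\mathcal M\|Y\|_F. \tag{B.7}
$$

By (B.3), the covariance of $B$ is dominated by that of a matrix with independent entries of variance $L/\kappa$. The flattenings $(1|234)$ and $(123|4)$ then give, for every increment $K$,

$$
v(\mathcal D(K))\le L\kappa^{-1/2}\mathcal M. \tag{B.8}
$$

Each $\|M\|_{2m}^{2m}$ is a cyclic contraction of $2m$ copies of $\mathcal E$. It is multilinear in copies of $\rho$, $\omega$, and $Q$, which we call its *weights*. Replace one weight $\rho$ or $\omega$ by an increment, or one weight $Q$ by $\partial Q/\xi$. The result is a Gaussian scalar with

$$
\text{standard deviation at most }L\zeta^{-1}\kappa^{-1/2}\mathcal M^{2m}. \tag{B.9}
$$

For a weight inside $\mathcal D$, this follows from (B.8) and Hölder's inequality. In the other cases the scalar is a sum of terms $\operatorname{tr}(BY)$, where $Y$ is a partial trace of a product containing $2m$ controlled matrices. Thus $\|Y\|_F\le\|Y\|_1\le L\zeta^{-1}\mathcal M^{2m}$, and (B.3) applies.

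In particular, $\partial\chi/\chi$ has standard deviation at most $L\zeta^{-1}\kappa^{-1/2}\xi$.

**Step 3: two identities.** Let $\Gamma_1[H]$ be the symmetric part of $\tilde\Pi H^\top Z\Pi-\Pi H^\top Z\tilde\Pi$. For symmetric $U$,

$$
\operatorname{tr}(U\Gamma_1[H])=\langle H,\,Z(\Pi U\tilde\Pi-\tilde\Pi U\Pi)\rangle. \tag{B.10}
$$

The matrix in parentheses is antisymmetric. So $\Gamma_1$ pairs $H$ with an infinitesimal rotation of $Z$, and $\Gamma_1[Z]=0$. By (B.1) and $Z\Pi=\lambda W^\top$,

$$
\partial(\tilde\Pi H^\top Z\Pi)=\tilde\Pi H^\top\Theta H\Pi-\lambda\tilde WH\tilde\Pi H^\top W^\top-\lambda\tilde\Pi H^\top(W+\tilde W)^\top H^\top W^\top .
$$

With $G$ in place of $H$, the mean is $T\tilde\Pi\Pi-\lambda\tilde k\tilde WW^\top-\lambda\tilde\Pi(W+\tilde W)W^\top$. Subtract the same expression with the two scales exchanged. The last terms cancel, and $\Pi\tilde\Pi+\lambda W\tilde W^\top=\Pi$ reduces the rest to $k\tilde\Pi-\tilde k\Pi$.

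Let $\Gamma_2$ be the analogue of $\Gamma_1$ for $Z^\top$, and put $\Gamma=\Gamma_1/(k\tilde k)+\Gamma_2/(T\tilde T)$. By (B.5), $\xi\Gamma$ is an increment. For symmetric $U=U(Z)$, applying (2.4) to $\chi\operatorname{tr}(U\Gamma)$ gives

$$
\mathbb E\chi\operatorname{tr}U(\rho-\tilde\rho)=\mathbb E\chi\operatorname{tr}(UE+\partial U\,\Gamma)+\text{scalar terms}. \tag{B.11}
$$

Here $E$ is the difference between the means for $H$ and for $G$. It is a sum of at most $L$ terms

$$
\rho^{1/2}J\,\mathcal D(Y)\,J\rho^{1/2},\qquad Y\in\{\rho,\tilde\rho\}\cup\{\omega_{\lambda'}:\lambda'\ge\lambda\}, \tag{B.12}
$$

in which the matrices $J$ commute with $Q$. To obtain this form, use $\sqrt\lambda W=\Pi^{1/2}(Z^\top Z+\lambda I)^{-1/2}Z^\top$ for the outer factors, and expand the inner $W$ as a telescoping sum over the scales. The remainder beyond the top scale has $\|\mathcal D(Y)\|\le L\ell^{-3}$, and so obeys all the bounds used below.

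The *scalar terms* are those in which $\partial$ falls on $\chi$ or on a normalizing trace, inside or outside $U$. We exclude them from $\partial U$.

For the second identity, (B.1) gives

$$
\partial(\Pi H^\top\tilde\Theta)=-WH\Pi H^\top\tilde\Theta-\Pi H^\top\tilde\Theta H\tilde W-\Pi H^\top(W+\tilde W)^\top H^\top\tilde\Theta .
$$

Since $W-\tilde W=\Pi\tilde W=\frac12W\tilde\Theta$, the mean for $G$ is $-(2k+\tilde T)(W-\tilde W)-\Pi(W+\tilde W)\tilde\Theta$. Also $\Pi Z^\top\tilde\Theta=2\lambda(W-\tilde W)$.

Multiply by $\sqrt\lambda/(k(2k+\tilde T+2\lambda))$, take the dilation, and apply (2.4). We obtain

$$
\mathbb E\chi\operatorname{tr}U\omega=\mathbb E\chi\operatorname{tr}(UE+U\rho^{1/2}Y_0\rho^{1/2}+\partial U\,\Gamma)+\text{scalar terms}. \tag{B.13}
$$

The new $E$ has the form (B.12), the new $\xi\Gamma$ is an increment, and $\|Y_0\|_F\le L\kappa^{-1/2}$.

We use both identities with $U$ obtained by deleting one weight from $\|M\|_{2m}^{2m}$. By (B.9) and Cauchy–Schwarz, the scalar terms are at most $L\zeta^{-2}\kappa^{-1}\mathcal M^{2m}$, and hence harmless. In $\operatorname{tr}(\partial U\,\Gamma)$ the factors $\xi$ and $1/\xi$ cancel.

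**Step 4: flattenings.** Let $M$ be an admissible flattening of $\mathcal E^{\lambda,\lambda'}$ with $\lambda'\ge\lambda$. The other order follows by transposition. Let $\tilde M$ be the same flattening of $\mathcal E^{2\lambda,\lambda'}$.

Delete one weight $\rho_\lambda$ on index 2, so that $\operatorname{tr}U\rho=\|M\|_{2m}^{2m}$. By Hölder's and Young's inequalities,

$$
\operatorname{tr}U(\rho-\tilde\rho)\ge\tfrac1m\big(\|M\|_{2m}^{2m}-\|\tilde M\|_{2m}^{2m}\big).
$$

By (B.12), $|\operatorname{tr}UE|\le L\zeta^{-1}\mathcal M^{2m+1}$, which is harmless.

Up to permutations of indices, $\operatorname{tr}(\partial U\,\Gamma)$ is a sum of terms

$$
\mathbb E\operatorname{tr}\big[(I\otimes B_{\lambda_1})M_1(I\otimes B_{\lambda_2})M_2\big].
$$

Here $M_1$ and $M_2$ are products of $i$ and $2m-i$ controlled matrices or their transposes, interspersed with matrices $J$. By cyclicity we may assume $0\le i\le m$.

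*Case $i\ge1$.* By (B.4) with $t=2m/i$, replacing $B$ by $B^0$ is harmless. Write $M_1=JM'M_3$, where $M'$ is the first controlled factor. Put $X_1=(I\otimes B^0_{\lambda_1})JM'$ and $X_2=I\otimes B^0_{\lambda_2}$.

The partial trace of $M'M'^\top$ over the index on which $B^0$ acts equals $M''M''^\top$, where $M''$ has that index moved to the other side. This flattening is again admissible, so $\|\mathbb EX_1X_1^\top\|\le L\kappa^{-1}\mathcal M^2$.

By (2.3), the map $Y\mapsto\mathbb EX_1YX_2$ has norm at most $L\kappa^{-1/2}\mathcal M$ on $S_\infty$ and $L\mathcal M$ on $S_1$. Its norm on $S_t$ for $t\ge2$ is thus at most $L\kappa^{-1/4}\mathcal M$. Apply this to $M_3$. All ranks are at most $4\ell^2$, so Hölder's inequality bounds the term by $L\kappa^{-1/4}\zeta^{-1}\mathcal M^{2m}$, which is harmless.

*Case $i=0$.* The two insertions lie between the same two copies of $\mathcal E$, on indices 2 and 3. The matrix $\mathbb E(B_{\lambda_1}\otimes B_{\lambda_2}-B^0_{\lambda_1}\otimes B^0_{\lambda_2})$ represents $\Delta$ and has norm at most $L\mathcal M$. So replacing $H$ by $G$ is again harmless.

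For $G$ we undo the expansion into increments and compute exactly. For antisymmetric $O$, the derivative of $\Pi_{\lambda'}$ in the direction $ZO$ is $\Pi_{\lambda'}O-O\Pi_{\lambda'}$, and that of $\Theta_{\lambda'}$ is zero. By (B.10) and its analogue for $\Gamma_2$, the mean of $\Gamma_{bb'}(\partial\rho_{\lambda'})_{cc'}$ is a bounded linear combination of terms

$$
C_{cb}C'_{b'c'}\qquad\text{and}\qquad C_{cb'}C'_{bc'} .
$$

One of $C,C'$ is a diagonal block of $\rho$ or $\tilde\rho$. The other is such a block multiplied by $\rho_{\lambda'}$.

A term of the second kind is a product of two controlled matrices, a permutation, and the factor $\rho_{\lambda'}$, whose norm is at most $L/\kappa$.

A term of the first kind turns the two copies of $\mathcal E$ into $\mathcal D(C)\mathcal D(C')$. One factor has norm at most $\mathcal M/\zeta$. By (B.7), the other has norm at most $\mathcal M\|\rho_{\lambda'}\|_F\le L\kappa^{-1/2}\mathcal M$. Both kinds are therefore harmless.

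Thus $\mathbb E\chi\|M\|_{2m}^{2m}\le\mathbb E\chi\|\tilde M\|_{2m}^{2m}$ up to harmless terms. If $\lambda'=\lambda$, we apply this twice.

**Step 5: the matrices $\mathcal D(\rho)$ and $\mathcal D(\omega)$.** Let $M=Q^{1/2}\mathcal D(\rho)Q^{1/2}$ and $U=\mathcal D(Q^{1/2}M^{2m-1}Q^{1/2})$. Let $\tilde M$ be the same matrix at scale $2\lambda$. Since $Q$ increases with the scale,

$$
\operatorname{tr}U(\rho-\tilde\rho)\ge\tfrac1{2m}\big(\|M\|_{2m}^{2m}-\|\tilde M\|_{2m}^{2m}\big).
$$

Each term of $\operatorname{tr}(\partial U\,\Gamma)$ contains a factor bounded by (B.8). It also contains either a second such factor or $Q^{-1/2}\partial Q\,Q^{-1/2}/\xi$, for which $v\le L/\zeta$. By (2.3) it is at most $L\kappa^{-1/2}\zeta^{-2}\mathcal M^{2m}$, and so harmless.

It remains to treat $\operatorname{tr}UE$, for which we show

$$
\|Q^{1/2}\mathcal D(E)Q^{1/2}\|_{2m}\le\ell^{-c}\mathcal M. \tag{B.14}
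$$

Put $z=\sigma^2/\lambda$. The corresponding eigenvalues of $P$ and $Q$ are $(1+z)^{-1}$ and $(1+\zeta z)^{-1}+\zeta$. Considering the ranges $z\le\zeta^{-1}$, $\zeta^{-1}\le z\le\zeta^{-2}$, and $z\ge\zeta^{-2}$ gives $PQ^{-1}\preceq2P+4\zeta P_{\lambda/\zeta^2}$. Hence

$$
\rho Q^{-1}\preceq L(\rho_\lambda+\rho_{\lambda/\zeta^2}).
$$

Inserting $Q^{-1/2}Q^{1/2}$ on both sides of $\mathcal D(Y)$ in (B.12), we see that $E$ is a sum of terms $\rho_{\lambda'}^{1/2}Y\rho_{\lambda''}^{1/2}$ with $\|Y\|_{2m}\le L\mathcal M$.

Let $\mathcal L(Y)=\mathcal D(\rho_{\lambda'}^{1/2}Y\rho_{\lambda''}^{1/2})$. By (2.3), $\mathcal L$ has norm at most 3 on $S_\infty$. Write $Q^{1/2}=J(P_+^{1/2}+\zeta^{1/2}I)$ with $P_+=P_{\lambda/\zeta}$.

The terms containing $\zeta^{1/2}$ have $S_{2m}$ norm at most $L\zeta^{1/2}(2\ell)^{1/2m}\mathcal M\le L\ell^{-1/2m}\mathcal M$.

The remaining map is $Y\mapsto P_+^{1/2}\mathcal L(Y)P_+^{1/2}$. Keep its weights on indices 2 and 4, bound the other two by their norms, and exchange indices 3 and 4. The result is an admissible flattening, so the map has norm at most $L\mathcal M/\zeta\le\kappa^{-8}$ on $S_2$. By interpolation its norm on $S_{2m}$ is at most $C\kappa^{-8/m}$. This proves (B.14).

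For $M=Q^{1/2}\mathcal D(\omega)Q^{1/2}$ we use (B.13) and the same estimates. The extra term containing $Y_0$ is harmless by (B.7).

**Step 6: the trace.** Let $\Gamma[H]=\operatorname{tr}(WH)/r$. By (B.1),

$$
\mathbb E_H\partial\Gamma-\Gamma[Z]=x-\big(\|W\|_F^2-\operatorname{tr}R\mathcal D(\Pi)+\operatorname{tr}W\mathcal D(W)\big)/r .
$$

On the good event, $\|W\|_F^2\le\tau$, $\ \|W\|_1\le L\bar k/\sqrt\lambda$, and $\|\mathcal D(W)\|\le L\zeta^{-1}\mathcal M\bar k/\sqrt\lambda$. Since $\bar k^2\le\lambda\ell$, the right side is $x+O(L/\kappa)$.

By (B.3) and (B.5), $\Gamma$ and $\partial x$ have standard deviations at most $L\kappa^{-1/2}/\xi$ and $L\xi/\kappa$. Applying (2.4) to $\chi x^{2m-1}\Gamma$ gives

$$
\mathbb E\chi x^{2m}\le\kappa^{-0.9}\,\mathbb E\chi x^{2m-2}+\ell^{-m}.
$$

By Hölder's inequality, $\mathbb E\chi(\kappa^{1/4}x)^{2m}\le C_m\kappa^{-0.4m}$. Steps 4–6 together prove (B.2).

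**Step 7: conclusion.** Suppose $\lambda\ge\ell^{10}$ and $\|Z\|\le\ell^2$. Then $\rho$ equals $I_r/r+I_\ell/\ell$ up to relative error $O(\ell^{-6})$, while $x=O(\ell^{-6})$ and $\|\mathcal D(\omega)\|=O(\ell^{-3})$. By $\gamma$-regularity, every summand at such scales is at most $\kappa^{-2m}$.

Iterating (B.2) from the top scale gives $a_{\lambda_0}\le L\kappa^{-m/3}$. Writing $\psi(\lambda_0)=\Upsilon_{\lambda_0}^{1/2m}$, we conclude that

$$
\mathbb P\{\tfrac12\le\psi(\lambda_0)\le1\}\le L\kappa^{-m/3}.
$$

When $\|Z\|\le\ell^2$, the function $\psi$ is $\ell^C$-Lipschitz in $\log\lambda_0$, with $C$ absolute, and $\psi(\ell^{10})<\frac12$. A union bound over a fine grid shows that $\psi<1$ throughout $[\lambda_*,\ell^{10}]$, except with probability $L\ell^C\kappa^{-m/3}$.

The three assertions follow, using the telescoping sum for $W$ and the comparability of nearby scales. As $m$ is arbitrary, the event is very likely. ∎

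## Appendix C. Proof of Lemma 4.1

By Lemma A.2 we may condition on $\Phi_2,\dots,\Phi_q$ and assume that $Z^+$ is regular. Then $Z=\Omega_1$ and $y=\Omega^\top b$. Put $\eta=\log^{-2}\ell$ and $A'=A+100$, and define

$$
\lambda_\circ=\begin{cases}\ell^{-A'}&p\le\kappa,\\ \lambda_*&p>\kappa,\end{cases}\qquad\mathcal G=\{\|\Theta_{\lambda_\circ}\|\le\eta\}.
$$

The event $\mathcal G$ depends only on $\Omega_1$ and forces it to have rank $r$. For $\lambda\ge\lambda_\circ$ all integrands have polynomially bounded moments. So the failure of Lemma A.2 or Proposition B.1 contributes negligibly.

**Step 1: isotropy down to $\lambda_\circ$.** On the event of Proposition B.1, for all $\lambda\in[\lambda_\circ,\ell^{10}]$,

$$
\|\mathcal D(\Pi)\|\le\kappa^{-6}k,\quad\|\mathcal D(R)\|\le\kappa^{-6}\tau,\quad\|\mathcal D(W)\|\le\kappa^{-6}\sqrt{k\tau},\quad\|W\|_1\le\kappa\sqrt{k\tau}. \tag{C.1}
$$

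For the first three bounds, only $\lambda<\lambda_*$ is new. Then $p\le\kappa$, so $k_*\le L\kappa$, where a star denotes the value at $\lambda_*$. Assertion 3 gives $\|\mathcal D(P_*^{1/2}YP_*^{1/2})\|\le L\kappa^{-8}\|Y\|_F$. Now use $\tau\ge\tau_*$ and, with $\alpha=1-\lambda/\lambda_*$, the identities

$$
R=R_*+\alpha\Theta_*R,\qquad W=W_*+\alpha\Pi_*W,\qquad\Pi=(1-\alpha)\Pi_*+\alpha\Pi_*\Pi .
$$

The fourth bound follows from (B.5), because $k_{\lambda'}\tau_{\lambda'}\le L\kappa\,k\tau$ for all $\lambda'\ge\lambda$.

We also need to compare covariances. For vectors $u,z$ and a matrix $Y$, assign the *size* $\sqrt k\,\|u\|\|z\|$ to the linear form $u^\top H\Pi^{1/2}z$, and the size $\|Y\|\sqrt{k\tau}$ to $\operatorname{tr}(WYH)$. The flattening $(12|34)$, together with (B.5) and $\Pi\preceq\Pi_*$ for $\lambda<\lambda_*$, gives:

> **(C.2)** Replacing $H$ by $G$ changes the covariance of two such forms by at most $\kappa^{-6}$ times the product of their sizes.

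**Step 2: the event $\mathcal G$.** In this step $\lambda=\lambda_\circ$.

*Case $p\le\kappa$.* Apply (2.4) to $(1+\tau)^{1/4}\operatorname{tr}(WH)$, and note that $\partial\tau=-2\operatorname{tr}(WRH)$. Using $\|W\|_F^2\le\tau$, $\ \operatorname{tr}WRW^\top\le\tau^2$, (C.1), and (C.2), we obtain up to negligible terms

$$
r\,\mathbb E(1+\tau)^{1/4}\ge\mathbb E(1+\tau)^{1/4}\tau\big(k-\tfrac32-C\kappa^{-5}k\big).
$$

Since $k\ge2$, this gives $\mathbb E(1+\tau)^{5/4}\le C\ell^{5/4}$. As $T=\lambda\tau$, it follows that

$$
\mathbb P\{T>\eta\}\le\ell^{-A-1},\qquad \mathbb E(1+\tau)1_{\{T>\eta\}}\le\ell^{-20}.
$$

*Case $p>\kappa$.* Here $T\le2\bar k\le4p\log^{-12}\ell$. For $1\le j\le\log\ell$, let $\Gamma[H]=\operatorname{tr}(W\Theta^jH)$. Then $\Gamma[Z]\le\operatorname{tr}\Theta^j$.

Let $\theta_a$ and $\varpi_a$ be the corresponding singular values of $\Theta$ and $W$, so that $\lambda\varpi_a^2\le\theta_a$. Let $h_{ab}$ be the entries of $H$ in the singular bases of $Z$. By (B.1), $\partial\Gamma$ differs from $\operatorname{tr}(\Pi H^\top R\Theta^jH)$ by at most

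$$
j\sum_{a,b\le r}(\theta_a^{j-1}+\theta_b^{j-1})\theta_a\varpi_b^2h_{ab}^2+\frac{4j}\lambda\sum_{a,b\le r}\theta_a^j\theta_b^{1/2}|h_{ab}h_{ba}|. \tag{C.3}
$$

The main term has mean at least $\frac p{2\lambda}\operatorname{tr}\Theta^{j+1}$.

Write $\mathcal S(Y)=\mathbb E\hat HY\hat H$. We have $\lambda WW^\top\preceq2(\tilde\Pi-\Pi)$ and $P^{1/2}\preceq C\sum_{\lambda'\ge\lambda}(\lambda/\lambda')^{1/2}P_{\lambda'}$, where the sum is dyadic. Proposition B.1 therefore gives

$$
\|\mathcal S(\Theta)\|+\|\mathcal S(\lambda WW^\top)\|+\|\mathcal S(\Theta^{1/2})\|\le Cp\log^{-11}\ell,\qquad\|\mathcal S(\Pi^{1/2})\|\le Cp .
$$

By Cauchy–Schwarz, the mean of (C.3) is at most $Cj\frac p\lambda\log^{-11/2}\ell\cdot\operatorname{tr}\Theta^j$. Also $\lambda/p\le4\log^{-24}\ell$. Thus (2.4) yields

$$
\mathbb E\operatorname{tr}\Theta^{j+1}\le\eta^2\,\mathbb E\operatorname{tr}\Theta^j+\text{negligible}.
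$$

Iterate up to the first $j$ with $\eta^{-j}\ge\ell^{A'+2}$. Markov's inequality gives $\mathbb P\{\|\Theta\|>\eta\}\le\ell^{-A'}$.

In both cases $\mathbb P(\mathcal G)\ge1-\ell^{-A}$. Moreover, for integrands bounded by $C\ell^6(1+\tau)$, we may assume at $\lambda=\lambda_\circ$, with error $O(\ell^{-10})$, that

$$
\|\Theta\|\le\eta,\qquad T+\lambda\le2\eta p. \tag{C.4}
$$

**Step 3: the residual of the extra row.** Define

$$
\beta=W^\top y,\qquad u=(1,-\beta),\qquad w=\Pi y=Z^{+\top}u,\qquad f=\lambda+y^\top\Pi y=\|w\|^2+\lambda\|u\|^2 .
$$

Differentiating gives $\partial u=-RHw-W^\top H^\top u$, $\ \partial w=\Pi H^\top u-WHw$, and $\partial f=2u^\top Hw$. Hence

$$
\partial(u^\top H\tilde w)=u^\top H\tilde\Pi H^\top\tilde u-w^\top H^\top RH\tilde w-u^\top H(W+\tilde W)H\tilde w. \tag{C.5}
$$

The vector $(Z^+Z^{+\top}+\lambda I)u$ is $f$ times the first coordinate vector. So, with $\tilde\lambda=2\lambda$,

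$$
w^\top\tilde w+\lambda u^\top\tilde u=f,\qquad w^\top\tilde w+\tilde\lambda u^\top\tilde u=\tilde f .
$$

The singular value decomposition also shows that $\lambda\tilde w^\top Yu=\tilde\lambda w^\top Y\tilde u$ for every $Y$ of the form $\phi(Z^\top Z)Z^\top$.

Let $\Gamma[H]=\lambda u^\top H\tilde w-\tilde\lambda\tilde u^\top Hw$. With $G$ in place of $H$, these identities give

$$
\mathbb E_G\partial\Gamma-\Gamma[Z^+]=(\tilde k+\tilde\lambda)f-(k+\lambda)\tilde f,\qquad\mathbb E_G[\Gamma\,\partial k]=\mathbb E_G[\Gamma\,\partial\tilde k]=0 .
$$

Returning to $H$ changes each of these expressions by at most $C\kappa^{-6}kf$. This follows from (C.1) and (C.2), together with $\lambda\tau\le k$, $\ \lambda\|u\|^2\le f$, and $\|\Pi^{1/2}y\|^2\le f$. For the two covariances the bound has an extra factor $\sqrt k$, which is absorbed when the denominators below are differentiated.

Apply (2.4) to $\Gamma/((k+\lambda)(\tilde k+\tilde\lambda))$. For $g_\lambda=\mathbb E[f/(k+\lambda)]$ we obtain

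$$
|g_\lambda-g_{2\lambda}|\le C\kappa^{-6}g_\lambda+\text{negligible}.
$$

For $\lambda\ge\ell^{10}/2$ we have $g_\lambda=1+O(\ell^{-1})$. After $O(\log\ell)$ halvings, $g_{\lambda_\circ}=1+O(\eta)$. By (C.4), at $\lambda=\lambda_\circ$,

$$
\mathbb Ef=(1+O(\eta))\,p. \tag{C.6}
$$

**Step 4: the constant.** Let $\lambda=\lambda_\circ$, and note that $w^\top Wu=-\beta^\top\Theta\beta$. Apply (2.4) to $u^\top Hw$, using (C.5) with equal scales, and then to $f\operatorname{tr}(WH)$. This gives

$$
\mathbb E\|w\|^2=\mathbb E\big[k\|u\|^2-\tau\|w\|^2+2\beta^\top\Theta\beta\big]+O(\kappa^{-5})\,\mathbb E\big[k\|u\|^2+\tau f\big],
$$

$$
\mathbb Ef(r-T)=\mathbb E\big[f(k\tau-\|W\|_F^2)-2\beta^\top\Theta\beta\big]+O(\kappa^{-5})\,\mathbb E\big[k\|u\|^2+k\tau f\big].
$$

Under (C.4) we have $k=(1+O(\eta))p$, $\ \|W\|_F^2=(1+O(\eta))\tau$, and $\beta^\top\Theta\beta\le\eta\|u\|^2$. Also $(1+\tau)(f-\|w\|^2)=(\lambda+T)\|u\|^2\le2\eta p\|u\|^2$. The two identities become

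$$
p\,\mathbb E\|u\|^2=(1+O(\eta))(\mathbb Ef+\mathbb E\tau f),\qquad(p-1)\,\mathbb E\tau f=(1+O(\eta))\,r\,\mathbb Ef,
$$

where the first is used to absorb the error terms of the second. With (C.6),

$$
1+\mathbb E\|\beta\|^2=\mathbb E\|u\|^2=(1+O(\eta))\Big(1+\frac r{p-1}\Big).
$$

In the same way, (2.4) applied to $\operatorname{tr}(WH)$ gives $\mathbb E\tau=(1+O(\eta))\,r/(p-1)$.

On $\mathcal G$ we have $\beta=(I-\Theta)(Z^\dagger)^\top y$ and $R=(I-\Theta)(ZZ^\top)^{-1}$, with $\|\Theta\|\le\eta$. So $\|\beta\|^2$ and $\tau$ agree with $\|b^\top\Omega\Omega_1^\dagger\|^2$ and $\|\Omega_1^\dagger\|_F^2$ up to factors $1+O(\eta)$. By Step 2, the complement of $\mathcal G$ contributes $O(\ell^{-10})$ to $\mathbb E\|\beta\|^2$ and $\mathbb E\tau$. Since $r/(p-1)\ge1$ and $\eta=\log^{-2}\ell$, the lemma follows. ∎
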